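# ON THE NUMBER OF COMPONENTS OF A CONVOLUTION POWER KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Genon-Catalot (2012) estimate a density on $(0,+\infty)$ using a signed combination of the densities of $L$ empirical means of $m$ variables. To reach the pointwise rate $n^{-2\beta/(2\beta+1)}$ on a Hölder class, they let $L$ grow with $\beta$. We study what can be achieved with $L$ fixed, for a kernel not depending on $n$ and a deterministic $m$. If the components have $L+1$ moments, the smoothness that can be exploited is $\min(\beta,2L)$. If only a finite variance is required, we compute the best exponent for all $L$ and $\beta$. As $\beta$ grows, the exploitable smoothness tends to $8$ for $L=2$ and has order $\beta^{(L-2)/(L-1)}$ for $L\ge3$. If the variance may be infinite, one kernel with two components reaches the optimal rate for every $\beta$. Its components can integrate $u\exp(a\sqrt{\log u})$ for any prescribed $a$. Two components which integrate this function for all $a$ are never optimal beyond $\beta=4$.

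**Keywords.** Adaptive estimators. Convolution powers. Density estimation. Infinitely divisible distributions. Lower bounds. Saturation.

## 1. Introduction

Consider an *i.i.d.* sample $X_1,\dots,X_n$ of positive random variables, whose density $f$ is to be estimated at a point $x_0>0$. Take $L$ densities $K^{(1)},\dots,K^{(L)}$ on $(0,+\infty)$ with expectation 1, and real weights $\alpha_j$ with sum 1. Write $K^{(j)}_m$ for the density of the mean $\bar U^{(j)}_m$ of $m$ independent variables with density $K^{(j)}$. Comte and Genon-Catalot (2012) introduced the estimator

$$\hat f_m(x_0)=\frac1{nx_0}\sum_{k=1}^nK_m\Big(\frac{X_k}{x_0}\Big),\qquad K_m=\sum_{j=1}^L\alpha_jK_m^{(j)}.\tag{1}$$

For $f$ of Hölder smoothness $\beta$, they obtain the rate $\psi_n(\beta)=n^{-2\beta/(2\beta+1)}$, which is minimax (Stone (1980), Tsybakov (2009)). Their kernel has about $\beta$ components, and their adaptive result needs a known upper bound on $\beta$. We ask how many components are really necessary.

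Related questions have a long history. Beta and gamma kernel estimators cannot exploit smoothness beyond 2 (Bertin and Klutchnikoff (2011), Ouimet (2026)). The usual remedy is extrapolation, see Schucany and Sommers (1977) and Igarashi and Kakizawa (2020). In approximation theory, combinations of $L$ positive operators reach the order $m^{-L}$ and saturate there (Butzer (1953), May (1976)). Gomilko *et al.* (2019) give error bounds for a single general convolution power, and Koudjinan (2026) extrapolates product formulas which admit an asymptotic expansion. These works suggest that $L$ components can exploit smoothness $2L$ and no more.

We show that this barrier is due to moment assumptions. The bias of (1) at an exponential density is proportional to

$$\mathcal E_s(m)=\sum_{j=1}^L\alpha_je^{m\phi_j(s)}-1,\qquad \phi_j(s)=\log\int_0^{+\infty} e^{-s(u-1)}K^{(j)}(u)du,\tag{2}$$

where $ms$ is the parameter of the density. For fixed $s$, this function of $m$ has at most $L-1$ zeros besides the one at the origin. Extrapolation places all of them at the origin. Rare large values of the components allow the zeros to move with $s$, and to be placed on the exponents $m$ actually used. The scarcity of these zeros gives our lower bounds, and placing them gives our examples.

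Section 2 contains the assumptions and the light-tailed case. In Section 3, we give the best exponent under a finite variance (Theorem 3.1), the tail threshold for two components (Theorem 3.2) and an adaptive estimator with no upper bound on $\beta$ (Theorem 3.3). Section 4 discusses the scope of the results, and Section 5 gives the proofs.

## 2. Kernels and risk

### 2.1. Assumptions and notation

A *kernel with $L$ components* is a family $K=(\alpha_j,K^{(j)})_{1\le j\le L}$ with $\sum_j\alpha_j=1$, not depending on $n$. We consider two assumptions.

- (A1) Each $K^{(j)}$ is a square integrable probability density on $(0,+\infty)$ with expectation 1.
- (A2) Each $K^{(j)}$ has a finite variance $v_j$.

Assumption (A1) is always in force. Together, (A1) and (A2) form Assumption (H1) of Comte and Genon-Catalot (2012), who also require moments of order $\max(4,\beta)$.

For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$ and set
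$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$
Fix $x_0>0$ and $S>0$. Let $\mathcal F_\beta$ be the set of densities on $(0,+\infty)$ with $\|f\|_\infty\le S$ and $[f]_\beta\le S$. The best risk offered by $K$ is

$$\mathcal R_n(K,\beta)=\inf_{m\ge1}\ \sup_{f\in\mathcal F_\beta}\mathbb E\big(\hat f_m(x_0)-f(x_0)\big)^2 .$$

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $K,\beta,S$ and $x_0$.

### 2.2. Components with light tails

The following statement is a version of the classical saturation results. It serves as a benchmark.

**Proposition 2.1.** *If the $L$ components of $K$ have a moment of order $L+1$, then $\mathcal R_n(K,\beta)\gtrsim\psi_n(\min(\beta,2L))$. This rate is attained by a kernel whose $L$ components have moments of all orders.*

## 3. Best pointwise rates

### 3.1. Components with finite variance

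Set $\beta_L=\beta$ if $\beta\le2L$. If $\beta>2L$, let $\beta_L$ be the maximum of $\gamma/r$ over the pairs $2L\le\gamma\le\beta$, $r\ge1$ such that

$$\gamma+4+2\sum_{i=1}^{L-1}r^i\ \le\ (2L+1)\Big(2-\frac{\gamma-2L}{\beta-2L}\Big)r^{L-1}.\tag{3}$$

With $r=1$, only $\gamma=2L$ is admissible. Hence $2L\le\beta_L<\beta$ when $\beta>2L$.

**Theorem 3.1.** *Let $L\ge1$ and $\beta>0$.*

1. *If $\beta'>\beta_L$, every kernel with $L$ components satisfying* (A1)-(A2) *has $\limsup_n\mathcal R_n(K,\beta)/\psi_n(\beta')=+\infty$.*
2. *If $0<\beta'<\beta_L$, there is a kernel with $L$ infinitely divisible components, satisfying* (A1)-(A2) *and depending on $\beta,\beta'$, such that $\mathcal R_n(K,\beta)\lesssim\psi_n(\beta')$.*

Our kernels have a bias $O(m_k^{-\gamma/2})$ along a sequence $m_{k+1}\approx m_k^r$. This is the meaning of the parameters in (3).

**Corollary 3.1.** *We have $\beta_1=\min(\beta,2)$ and*

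$$\beta_2=\min(\beta,4)\ \text{ for }\beta\le9,\qquad \beta_2=\frac{4\big(\sqrt{2\beta+2}-\sqrt5\big)^2}{\beta-4}\ \text{ for }\beta\ge9 .$$

*For $L\ge3$ and $\beta>2L$, we have $\beta^{(L-2)/(L-1)}\le\beta_L\le4\beta^{(L-2)/(L-1)}$.*

Thus, with two components, the best exponent stays at $8/9$ for $4\le\beta\le9$, then increases to $16/17$. With three components, it tends to 1.

### 3.2. Two components with heavy tails

By Theorem 3.1, the minimax rate for $\beta>2L$ requires an infinite variance. Once this is allowed, two components are enough. Set

$$\Lambda_a(u)=\exp\big(a\sqrt{\log_+u}\big),\qquad M_a(K)=\max_j\int_0^{+\infty}u\Lambda_a(u)K^{(j)}(u)du .$$

**Theorem 3.2.**

1. *For every $a>0$, there is a kernel with two infinitely divisible components satisfying* (A1)*, with weights $(2,-1)$ and $M_a(K)<+\infty$, such that $\mathcal R_n(K,\beta)\lesssim\psi_n(\beta)$ for every $\beta>0$.*
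2. *If $K$ has two components satisfying* (A1) *and $\mathcal R_n(K,\beta)\lesssim\psi_n(\beta)$ for one $\beta>4$, then $M_a(K)=+\infty$ for some $a>0$.*

The threshold is therefore the same for one value $\beta>4$ and for all values at once. In particular, if both components have a moment of some order $p>1$, optimality stops at $\beta=4$.

The example superposes Lévy measures at very distant scales. This device comes from the universal laws of Doeblin (1940), see Feller (1971, Section XVII.9). Here it must be applied to two laws jointly, while the resulting bandwidths stay in geometric progression.

### 3.3. Data driven choice of the exponent

Given exponents $m_k$ and a number $Q>1$, put
$$h_k=Q^{-k},\qquad \mathcal K_n=\{k\ge1:h_k\ge\log (n)/n\},\qquad V(k)=\kappa\frac{\log n}{nh_k}.$$
Following the principle of Lepski (1990) and Goldenshluger and Lepski (2011), define

$$\hat B(k)=\max_{l\in\mathcal K_n,\,l\ge k}\Big(\big(\hat f_{m_l}(x_0)-\hat f_{m_k}(x_0)\big)^2-V(l)\Big)_+,\qquad \hat k=\arg\min_{k\in\mathcal K_n}\big(\hat B(k)+V(k)\big).$$

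**Theorem 3.3.** *There are a kernel with two components satisfying* (A1)*, a sequence $(m_k)$ and a number $Q$ with the following property. If $\kappa$ exceeds a constant depending on $S$ and $x_0$ but not on $\beta$, then for every $\beta>0$ and $n$ large enough,*

$$\sup_{f\in\mathcal F_\beta}\mathbb E\big(\hat f_{m_{\hat k}}(x_0)-f(x_0)\big)^2\lesssim\Big(\frac{\log n}n\Big)^{2\beta/(2\beta+1)}.$$

This is the rate of Theorem 3.1 in Comte and Genon-Catalot (2012), without their restriction of $\beta$ by the order of the kernel.

## 4. Concluding remarks

The lower bounds concern deterministic exponents and a fixed kernel. Those of Theorems 3.1 and 3.2 hold along a subsequence of sample sizes.

The examples mark the limits of the method and are not meant for practice. The kernels of Theorem 3.1 which break the barrier $2L$ have no fourth moment. Those of Theorem 3.2 use exponents with $\log m$ of order $\log^2n$.

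We have not determined the best exponent under a moment of order strictly between 2 and $L+1$. Nor do we know whether the second part of Theorem 3.2 extends to $L\ge3$, with $2L$ in place of 4.

## 5. Proofs

Replacing $X_k$ by $X_k/x_0$ only changes the constants of the class, and $S$ is arbitrary. So we take $x_0=1$. The derivatives of $f\in\mathcal F_\beta$ up to order $\ell$ are uniformly bounded, by the Landau-Kolmogorov inequality.

### 5.1. Two preliminary lemmas

Set
$$B_mg=\int K_mg-g(1),\qquad b_m=\sup_{f\in\mathcal F_\beta}|B_mf|,\qquad w_m=\int_{1/2}^{3/2}K_m^2 .$$
Fix a smooth $\chi$ supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$, and let $\chi_\varepsilon(u)=\chi((u-1)/\varepsilon)$.

**Lemma 5.1.**

1. *The maximal risk of $\hat f_m(1)$ lies between $\max\{b_m^2,(cw_m-C)/n\}$ and $b_m^2+S\|K_m\|_2^2/n$.*
2. *For $g\ge0$ on $(0,+\infty)$, $|B_mg|\lesssim b_m(\|g\|_1+\|g\|_\infty+[g]_\beta)$.*
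3. *For $\varepsilon\le1/2$, $|\int K_m\chi_\varepsilon|\le\sqrt{2\varepsilon w_m}$ and $|\int K_m\chi_\varepsilon-1|\lesssim b_m\varepsilon^{-\beta}$. Hence $b_m\gtrsim(1+w_m)^{-\beta}$.*
4. *For large $m$, $w_m\gtrsim1/\max_j\mathbb E|\bar U^{(j)}_m-1|$.*

**Proof.** Let $f_0$ be an exponential density with $\|f_0\|_\infty$ and $[f_0]_\beta$ at most $S/2$. Under $f_0$,
$$n\operatorname{Var}\hat f_m(1)=\int K_m^2f_0-\Big(\int K_mf_0\Big)^2\ge cw_m-C.$$
The bias-variance decomposition gives 1.

If the sum of the three norms of $g$ is at most $\min(1,S/2)$, then $g+(1-\|g\|_1)f_0\in\mathcal F_\beta$, so $|B_mg|\le2b_m$. This gives 2 by homogeneity.

Point 3 follows from the Cauchy-Schwarz inequality and point 2, with $\varepsilon=1/(8+8w_m)$ for the last claim.

Finally, take $\varepsilon=2\sum_j|\alpha_j|\max_j\mathbb E|\bar U_m^{(j)}-1|$, which tends to 0. Markov's inequality yields $\int_{1-\varepsilon}^{1+\varepsilon}K_m\ge1/2$, whence $2\varepsilon w_m\ge1/4$. □

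Under (A2), Lemma 6.1 of Comte and Genon-Catalot (2012) states that $\|K^{(j)}_m\|_2^2\sim\sqrt m/(2\sqrt{\pi v_j})$. With Lemma 5.1, this gives

$$\|K_m\|_2^2\lesssim\sqrt m,\qquad b_m\gtrsim m^{-\beta/2},\qquad w_m\gtrsim\sqrt m\ \text{ for large }m.\tag{4}$$

Moreover, expanding the identity $\sum_j\alpha_j\prod_l(1-v_j/v_l)=0$ shows that

$$\sum_j\alpha_jv_j^{i_0}\ne0\quad\text{for some }i_0\in\{1,\dots,L\}.\tag{5}$$

**Lemma 5.2.** *If $ms\le1$, then $|\mathcal E_s(m)|\lesssim b_m/(ms)$. Under* (A2)*, for fixed $\eta>0$ and $s\le m^{-1/2-\eta}$,*
$$|\mathcal E_s(m)|\lesssim b_m\big((ms)^\beta+(ms)^{-1}\big).$$

**Proof.** With $\lambda=ms$, we have $\mathcal E_s(m)=B_mg$ for $g(u)=e^{-\lambda(u-1)}$. If $\lambda\le1$, apply Lemma 5.1(2).

If $\lambda>1$, multiply $g$ by a fixed smooth function of $\lambda(u-1)$ with values in $[0,1]$, equal to 0 on $(-\infty,-2]$ and to 1 on $[-1,+\infty)$. The product contributes $O(b_m\lambda^\beta)$. As $\phi_j(t)\lesssim t^2$, the removed part contributes for each component at most
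$$e^{-\sqrt m/\lambda}\,\mathbb Ee^{-(\lambda+\sqrt m)(\bar U_m^{(j)}-1)}\lesssim e^{-m^\eta}.$$
This is $O(b_m)$ by (4). □

### 5.2. Proof of Proposition 2.1

*Lower bound.* Expand $\phi_j$ to order $L+1$ at 0. For fixed $\lambda\in(0,1]$, we get
$$\mathcal E_{\lambda/m}(m)=\sum_{i=1}^Lp_i(\lambda)m^{-i}+o(m^{-L}),$$
where $p_i$ is a polynomial in which $\lambda^{2i}$ has coefficient $\sum_j\alpha_j(v_j/2)^i/i!$. By (5), we can choose $\lambda$ with $p_{i_0}(\lambda)\neq0$. Then $b_m\gtrsim m^{-L}$ by Lemma 5.2. We conclude with (4) and Lemma 5.1(1).

*Upper bound.* The following notation is used again in Section 5.4. We identify a finite signed measure $\mu$ with the operator $F\mapsto\int F(\cdot+x)\mu(dx)$. For a Lévy density $\nu$ on $(0,+\infty)$ with finite second moment, set
$$\mathcal LF(y)=\int\big(F(y+x)-F(y)-xF'(y)\big)\nu(x)dx .$$
These operators commute, and $\|\mathcal LF\|_q\lesssim\|F''\|_q$ for $q=1,\infty$.

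The components will be supported in $[3/4,+\infty)$. We may therefore multiply $f$ by a smooth cutoff which vanishes on $(-\infty,1/2]$ and equals 1 on $[3/4,+\infty)$. Then $F(y)=f(1+y/m)$ satisfies, on $\mathbb R$,

$$\|F\|_1\lesssim m,\qquad [F]_\beta\lesssim m^{-\beta}.\tag{6}$$

Let $\Phi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals 1 on $[-1/2,1/2]$. Let $\Phi_\Omega$ be the measure $\Omega\Phi(\Omega x)dx$. For $\Omega\asymp m^{-1/2}$, Taylor's formula gives

$$\|F-\Phi_\Omega F\|_\infty\lesssim m^{-\beta/2}.\tag{7}$$

Take $\nu(x)=x^{-1}e^{-8Lx}$ and $\alpha_j=(-1)^{j+1}\binom Lj$. Let $K^{(j)}$ be the shifted Gamma density with expectation 1 and Lévy density $j\nu$. Then $B_mf=-(I-e^{m\mathcal L})^LF(0)$. For $\beta\le2L$,
$$\|(I-e^{m\mathcal L})^L\Phi_\Omega F\|_\infty\lesssim m^L\|(\Phi_\Omega F)^{(2L)}\|_\infty\lesssim m^L\Omega^{2L-\beta}m^{-\beta}\lesssim m^{-\beta/2}.$$
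For $\beta>2L$, we use $[f]_{2L}\lesssim1$. Thus $b_m\lesssim m^{-\min(\beta,2L)/2}$, and we optimize in $m$. □

### 5.3. Proof of Theorem 3.1: lower bound

Assume that $\mathcal R_n(K,\beta)\lesssim\psi_n(\beta')$. We show that $\beta'\le\beta_L$.

For $M$ large, apply Lemma 5.1(1) and (4) with $n=\lfloor cM^{\beta'+1/2}\rfloor$ and $c$ small. We obtain that

$$b_m\lesssim M^{-\beta'/2}\quad\text{for some }m\le M.\tag{8}$$

By (4), this $m$ satisfies $m\gtrsim M^{\beta'/\beta}$. In particular $\beta'\le\beta$, and only the case $2L<\beta'\le\beta$ remains.

**5.3.1. An inequality between $L$ exponents.** Let $n_1,\dots,n_L$ be positive integers with $n_{i+1}\ge2n_i$. We claim that, if $n_Ls^2$ is small enough,

$$s^{2L}\lesssim\sum_{i=1}^L\frac{|\mathcal E_s(n_i)|}{n_i^{\,i}\,n_{i+1}\cdots n_L}.\tag{9}$$

Put $G(y)=\mathcal E_s(y/s^2)$, $y_0=0$ and $y_i=n_is^2$. We have $\phi_j(s)/s^2\to v_j/2$. So, by (5) and the mean value theorem, the divided difference $G[y_0,\dots,y_{i_0}]$ stays away from 0 as $y_L\to0$. Since $G(0)=0$ and $|y_i-y_l|\ge\max(y_i,y_l)/2$ for $i\neq l$,
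$$1\lesssim\sum_{i=1}^{i_0}\frac{|G(y_i)|}{y_i^{\,i}\,y_{i+1}\cdots y_{i_0}}.$$
As all $y_l$ are at most 1, replacing $i_0$ by $L$ increases the sum. This proves (9).

**5.3.2. A chain of exponents.** Fix $N\ge L$. Starting from a large $m_{N+1}$, use (8) to choose $m_N,\dots,m_1$ successively, with
$$m_k\le m_{k+1}/2,\qquad b_{m_k}\lesssim m_{k+1}^{-\beta'/2}.$$
Let $m_{N+1}\to\infty$ along a subsequence on which each ratio $\log m_k/\log m_1$ has a limit $\mu_k$. Then $m_1\to\infty$, $\mu_1=1$ and $1\le\mu_{k+1}/\mu_k\le\beta/\beta'$. Define
$$\sigma_k=\frac{(\beta-L)\mu_k-\beta'\mu_{k+1}/2}{\beta-2L}\in[\mu_k/2,\mu_k].$$

Take $k_1<\dots<k_L\le N$ and $\sigma>\max_i\sigma_{k_i}$. Apply (9) with $n_i=m_{k_i}$ and $s=m_1^{-\sigma}$, and bound each term by Lemma 5.2. Both steps are allowed because $\sigma>\mu_{k_i}/2$ for each $i$.

After division by $s^{2L}$, the term containing $(n_is)^\beta$ is at most
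$$b_{n_i}n_i^{\beta-L}s^{\beta-2L}\le m_1^{(\beta-2L)(\sigma_{k_i}-\sigma)+o(1)}\to0 .$$
So the terms containing $(n_is)^{-1}$ must account for (9). Using $n_i^{i+1}\ge n_1^2n_2\cdots n_i$, we obtain
$$s^{2L+1}\lesssim\frac{m_{k_1+1}^{-\beta'/2}}{n_1^2n_2\cdots n_L}.$$
Taking logarithms and letting $\sigma$ decrease gives

$$(2L+1)\max_i\sigma_{k_i}\ \ge\ \frac{\beta'}2\mu_{k_1+1}+2\mu_{k_1}+\sum_{i=2}^L\mu_{k_i}.\tag{10}$$

**5.3.3. Reduction to a geometric chain.** The $\sigma_k$ need not be monotone, so we order them as $\sigma_{(1)}\le\dots\le\sigma_{(N)}$. For $q\ge L$, at least $q$ indices satisfy $\sigma_k\le\sigma_{(q)}$, and the $L$ largest of them satisfy $k_i\ge q-L+i$. As $(\mu_k)$ is nondecreasing, (10) yields

$$(2L+1)\sigma_{(q)}\ \ge\ \Xi_q:=\frac{\beta'}2\mu_{q-L+2}+2\mu_{q-L+1}+\sum_{i=2}^L\mu_{q-L+i}.$$

Take logarithms and sum over $L\le q\le N$. Since all $\sigma_k$ are at least $1/2$, we get

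$$N\log(2L+1)+\sum_{k=1}^N\log\frac{\sigma_k}{\mu_k}\ \ge\ \sum_{q=L}^N\log\frac{\Xi_q}{\mu_q}-C,$$

with $C$ independent of $N$.

Put $t_k=\log(\mu_{k+1}/\mu_k)\in[0,\log(\beta/\beta')]$. The term $\log(\sigma_k/\mu_k)$ is a fixed concave function of $t_k$. The term $\log(\Xi_q/\mu_q)$ is a fixed convex function of $(t_{q-L+1},\dots,t_q)$, being the logarithm of a sum of exponentials of affine functions. Divide by $N$ and apply Jensen's inequality on both sides. Each average that occurs equals $N^{-1}\sum_kt_k+O(1/N)$. If $\log r$ is a limit point of these averages as $N\to\infty$, then $1\le r\le\beta/\beta'$ and

$$(2L+1)\frac{\beta-L-\beta'r/2}{\beta-2L}\ \ge\ r^{1-L}\Big(\frac{\beta'r}2+2+\sum_{i=1}^{L-1}r^i\Big).$$

This is (3) with $\gamma=\beta'r$. Hence $\beta'\le\beta_L$. □

### 5.4. Proof of Theorem 3.1: construction

If $\beta_L\le2L$, Proposition 2.1 applies. Otherwise $L\ge2$. Decreasing $\gamma$ preserves (3), so it is enough to reach $\psi_n(\gamma/r)$ for a pair satisfying (3) with $2L<\gamma<\beta$ and $r>1$.

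Set $\vartheta=(\gamma-2L)/(\beta-2L)\in(0,1)$, and choose $p\in(2,3)$ with $(4-p)(1-\vartheta/2)>1$. For a large integer $m_1$, define
$$m_{l+1}=\lceil m_l^r\rceil,\qquad A_l=m_l^{1-\vartheta/2},\qquad\varepsilon_l=m_l/A_l^2 .$$
Both $\varepsilon=\sum_l\varepsilon_l$ and $\sum_lm_lA_l^{p-4}$ tend to 0 as $m_1\to\infty$. We keep the weights $\alpha_j$ and the notation of Section 5.2, now with
$$\nu(x)=x^{-1}e^{-8Lx}+(8L)^{-1}x^{-1-p}\mathbf 1_{x>1}.$$

**5.4.1. Prescribing the zeros.** For $t=(t_1,\dots,t_{L-1})$, let $P(z,t)=z^{L-1}+\sum_it_iz^{L-1-i}$. We claim that there are real power series $g_j(t)$ and $u(z,t)$, convergent near 0, with $g_j(0)=j$ and

$$\sum_j\alpha_je^{zg_j(t)}-1=z\,P(z,t)\,u(z,t).\tag{11}$$

Indeed, at $g^0=(1,\dots,L)$, the analytic function $z^{-1}(\sum_j\alpha_je^{zg_j}-1)$ equals $-z^{-1}(1-e^z)^L$. This vanishes to order exactly $L-1$ at $z=0$. By the Weierstrass preparation theorem, the function can be written $u_0(z,g)P(z,t(g))$ near $(0,g^0)$, with $u_0\ne0$ and $t(g^0)=0$. Differentiation in $g_j$ gives
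$$\alpha_je^{jz}=u_0(z,g^0)\sum_i\partial_jt_i(g^0)z^{L-1-i}+O(z^{L-1}).$$
The Taylor polynomials of degree $L-2$ of the functions $e^{jz}$ span all polynomials of degree at most $L-2$. So $t(\cdot)$ is a submersion at $g^0$ and has an analytic right inverse. This proves (11).

**5.4.2. The components.** Let $\omega$ be smooth and supported in $[1,2]$, with $\int\omega=1$ and $\int x^i\omega(x)dx=0$ for $1\le i\le\beta$. Let $W_l$ be the measure $A_l^{-1}\omega(x/A_l)dx$. Put $\varpi_A(x)=A^{-1}(1+x/A)^{-1-p}\mathbf 1_{x\ge0}$. Splitting the convolution integral at $x/2$ shows that

$$\varpi_A\star\varpi_{A'}\le C\varpi_A\qquad\text{for }A'\le A.\tag{12}$$

In this paragraph, constants do not depend on $m_1$. We claim that, for each $i\geq 0$,

$$\mathcal L^iW_l\text{ has a density supported in }[A_l,+\infty)\text{ and bounded in modulus by }C_iA_l^{-2i}\varpi_{A_l}.\tag{13}$$

Multiplication by $\mathcal L$ turns a smooth density $g$ into $\int(g(x-y)-g(x)+yg'(x))\nu(y)dy$. This preserves the support condition. Suppose that $|g^{(q)}|\le C_q A^{-q}\varpi_A$ for every $q$, with $A\ge1$. The part $y\le A$ of the integral is $O(A^{-2}\varpi_A)$ by Taylor's formula. On $y>A$ we have $\nu\lesssim A^{-p}\varpi_A$, so this part is $O(A^{-p}\varpi_A)$ by (12). The same argument applies to the derivatives, and (13) follows by induction.

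With $m_l=0$ for $l\le0$, define
$$\Pi_l(m)=\prod_{i=0}^{L-2}(m-m_{l-i})=m^{L-1}+\sum_{i=1}^{L-1}e_{i,l}m^{L-1-i},\qquad T_i=\sum_{l\ge1}(e_{i,l}-e_{i,l-1})\mathcal L^iW_l .$$
As $|e_{i,l}|\lesssim m_l^i$, the $l$-th term of $T_i$ has density $O(\varepsilon_l\varpi_{A_l})$. So $T_i$ has total variation $O(\varepsilon)$, and $g_j(T)$ is a well defined finite measure when $m_1$ is large.

Let $D_j=\mathcal L(g_j(T)-j)$. Expand a monomial of degree $d\geq1$ in $T$ according to the indices $l$, and in each product let $\mathcal L$ act on a factor with the largest index. By (12) and (13), the resulting density is bounded by
$$Cd\,(C\varepsilon)^{d-1}\sum_l\varepsilon_lA_l^{-2}\varpi_{A_l}.$$
Summing the series, we see that $D_j$ has a density supported in $[A_1,+\infty)$. For $m_1$ large,
$$|D_j(x)|\le Cx^{-1-p}\sum_lm_lA_l^{p-4}\le(8L)^{-1}x^{-1-p}.$$
Also, $D_j$ has zero mass and zero first moment, since $\mathcal L$ annihilates affine functions.

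Thus $j\nu+D_j\ge jx^{-1}e^{-8Lx}$ is a Lévy density, with first moment at most $1/4$ and finite second moment. Let $K^{(j)}$ be the corresponding law with expectation 1 and no Gaussian part. It is supported in $[3/4,+\infty)$ and has a Gamma factor of shape $j$, hence a bounded density. So (A1)-(A2) hold. The generator of the centered Lévy process is $j\mathcal L+D_j=\mathcal Lg_j(T)$.

**5.4.3. The bias at $m=m_k$.** Take $\Omega=\delta m^{-1/2}$. On functions with spectrum in $[-\Omega,\Omega]$, the operator $m\mathcal L$ acts as the measure $z=m\mathcal L\Phi_{2\Omega}$, whose total variation is $O(\delta^2)$. For $\delta$ small and $m_1$ large, (11) holds at $(z,T)$ in the algebra of finite measures. With (7), we get
$$B_mf=m\mathcal L\,P(m\mathcal L,T)F_1(0)+O(m^{-\beta/2}),\qquad F_1=u(z,T)\Phi_\Omega F .$$
The measure $u(z,T)\Phi_\Omega$ has bounded total variation, so $F_1$ satisfies (6).

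Put $\Delta_l=\Pi_l(m)-\Pi_{l-1}(m)$. Then $P(m\mathcal L,T)=\mathcal L^{L-1}(m^{L-1}+\sum_l\Delta_lW_l)$. Since $\Pi_l(m)=0$ for $k\le l\le k+L-2$,

$$m\mathcal LP(m\mathcal L,T)=m\sum_{l\le k}\Delta_l\mathcal L^L(W_l-I)+m\sum_{l\ge k+L-1}\Delta_l\mathcal L^LW_l .$$

In the first sum, $|\Delta_l|\le2m^{L-1}$, and the vanishing moments of $\omega$ give
$$\|\mathcal L^L(W_l-I)F_1\|_\infty\lesssim\|(W_l-I)F_1^{(2L)}\|_\infty\lesssim A_l^{\beta-2L}m^{-\beta}.$$
This sum therefore contributes $O(m^{L-\beta}A_k^{\beta-2L})=O(m^{-\gamma/2})$.

In the second sum, $\|\mathcal L^LW_lF_1\|_\infty\lesssim A_l^{-2L-1}\|F_1\|_1$ by (13). Condition (3) gives
$$|\Delta_l|A_l^{-2L-1}\le2m_l\cdots m_{l-L+2}A_l^{-2L-1}\lesssim m_{l-L+1}^{-\gamma/2-2}.$$
So this sum contributes $O(m^2\sum_{l\ge k}m_l^{-\gamma/2-2})=O(m^{-\gamma/2})$.

Hence $b_{m_k}^2\lesssim m_k^{-\gamma}\lesssim m_{k+1}^{-\gamma/r}$. Choose $k$ with $m_k\le n^{2/(2\gamma/r+1)}<m_{k+1}$. Both $b_{m_k}^2$ and $\sqrt{m_k}/n$ are then $O(\psi_n(\gamma/r))$. □

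### 5.5. Proof of Corollary 3.1

Let $\beta>2L$. For $L=1$, (3) forces $\gamma=2$.

For $L=2$, put $x=\gamma+4\in[8,\beta+4]$ and take the smallest admissible $r$. Then
$$\frac\gamma r=\frac{8\beta+28-5x-32(\beta+1)/x}{\beta-4}.$$
The maximum is at $x=\max\{8,\sqrt{32(\beta+1)/5}\}$, which gives the formula.

For $L\ge3$, the pair $(\beta,\beta^{1/(L-1)})$ satisfies (3). Conversely, (3) implies $\gamma\le(4L+2)r^{L-1}$, and $(4L+2)^{1/(L-1)}<4$. □

### 5.6. Proof of Theorem 3.2: construction

**Lemma 5.3.** *For arbitrarily large values of $Q$, there are $d\in(0,1/8]$ and positive infinitely divisible variables $Y_1,Y_2$ with the following properties. They have moments of all orders, their densities are bounded and are bounded below near 0, and*

$$\mathbb EY_j=jd(1-1/Q),\qquad 2\,\mathbb E(Y_1-d)^i=\mathbb E(Y_2-2d)^i\quad\text{for all integers }i\ge1.\tag{14}$$

**Proof.** We use two known facts. First, a log-convex density on $(0,+\infty)$ is infinitely divisible (Steutel's theorem, see Sato (1999), Theorem 51.4). Second, the function
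$$\omega_0(x)=\frac e{\pi x}\operatorname{Im}\exp\big(-e^{-i\pi/4}(x-1)^{1/4}\big)\mathbf 1_{x\ge1}$$
has integral 1, and its moments of all positive integer orders vanish (Stein (1970), Chapter VI, Section 3.2).

The fivefold convolution $\omega=\omega_0^{\star5}$ has the same moment properties. Now $\omega_0$ is absolutely continuous, $\omega_0e^{|x|^{1/4}/2}$ is bounded and $\omega_0'e^{|x|^{1/4}/2}$ is integrable. Hence $\omega$ is $C^4$, with $|\omega^{(i)}(x)|\lesssim e^{-|x|^{1/4}/2}$ for $i\le4$.

Let $\rho(y)=\exp(-(1+y)^{1/5})$ and $\lambda_0=1+\int_0^{+\infty}y\rho(y)dy$. Fix $\lambda>\lambda_0$, and put $d=\lambda\eta$ with $\eta$ small. For $j=1,2$, define
$$\pi_j(y)=\Big(\frac{c_j}{j\eta}e^{-(y+jd)/(j\eta)}+j\eta\rho(y)\Big)\mathbf 1_{y>-jd},$$
where $c_j=1-O(\eta)$ makes $\pi_j$ a density.

Consider the signed measure $\Delta=2\pi_1-\pi_2-\delta_0$. The terms in $\rho$ cancel outside $(-2d,-d]$. So $\Delta$ has mass 0, first moment $O(\eta^2)$, and $\int y^2e^{|y|}|\Delta|(dy)=O(\eta^2)$. The function $\Delta\star\omega$ is supported in $(0,+\infty)$, and Taylor's formula gives
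$$|(\Delta\star\omega)^{(i)}(y)|\lesssim\eta^2e^{-|y|^{1/4}/2},\qquad i\le2 .$$
The ratio $(\Delta\star\omega)/(2\eta\rho)$ and its first two derivatives are thus $O(\eta(1+y)^{-2})$, whereas $(\log\rho)''=\frac4{25}(1+y)^{-9/5}$. For small $\eta$, the function $2\eta\rho+\Delta\star\omega$ is therefore positive and log-convex.

Sums of log-convex functions are log-convex. So we obtain infinitely divisible variables by giving $Y_1-d$ the density $\pi_1$ and $Y_2-2d$ the density $\pi_2+\Delta\star\omega$. All moments of $\Delta-\Delta\star\omega$ vanish, which is the second relation in (14). In particular, $\mathbb EY_2=2\mathbb EY_1$.

Finally, $\mathbb EY_1=\lambda_0\eta+O(\eta^2)$. So $Q=d/(d-\mathbb EY_1)$ tends to $\lambda/(\lambda-\lambda_0)$ as $\eta\to0$, and this limit can be made arbitrarily large. □

Take $Q\ge2$ as in the lemma and $h_k=Q^{-k}$. Given positive integers $q_k$, set $m_0=1$ and $m_k=m_{k-1}\lceil Q\rceil^{kq_k}$. For $j=1,2$, let $Z_1,Z_2,\dots$ be independent subordinators distributed as $Y_j$ at time 1, and let $\Gamma$ be an independent standard exponential variable. Let $K^{(j)}$ be the density of

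$$U^{(j)}=\frac34-jdh_1+\frac\Gamma4+\sum_{l\ge1}m_lh_lZ_l(1/m_l).$$

By (14), $\mathbb EY_j\sum_{l\ge k}h_l=jdh_k$ for all $k$. So $U^{(j)}$ has expectation 1. It is positive, infinitely divisible and has a bounded density. Moreover, in law,

$$\bar U^{(j)}_{m_k}=1+h_k(Y_j-jd)+\xi+\zeta,\qquad\zeta=\sum_{l>k}\frac{m_lh_l}{m_k}Z_l\Big(\frac{m_k}{m_l}\Big),$$

with independent terms. Here $\xi$ is the centered contribution of $\Gamma$ and of the levels $l<k$, so that $\mathbb E\xi^2\lesssim m_{k-1}/m_k$.

As the density of $Y_j$ is bounded below near 0, we have for $t\le1/2$
$$\mathbb E\min(1,Z_l(t)/t)\le2\big(1-\mathbb Ee^{-Z_l(t)/t}\big)\le-2t\log\mathbb Ee^{-Y_j/t}\lesssim t\log(1/t).$$
Hence $\mathbb E\min(1,\zeta)\lesssim(m_k/m_{k+1})^{1/2}$.

For $f\in\mathcal F_\beta$, we have $|f(u)-f(v)|\lesssim\min(1,|u-v|)^{\beta\wedge1}$, which allows us to remove $\xi+\zeta$. By Taylor's formula and (14),
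$$\big|2\mathbb Ef(1+h_k(Y_1-d))-\mathbb Ef(1+h_k(Y_2-2d))-f(1)\big|\lesssim h_k^\beta .$$
The summand $h_kY_j$ also bounds the density of $\bar U^{(j)}_{m_k}$. For the weights $(2,-1)$, we have proved

$$b_{m_k}\lesssim h_k^\beta+h_k^{\min(q_k,q_{k+1})(\beta\wedge1)/2},\qquad\|K_{m_k}\|_\infty+\|K_{m_k}\|_2^2\lesssim1/h_k .\tag{15}$$

Set $q_1=1$. For $k\ge2$, let $q_k$ be the largest $q$ such that $2^{q-1}$ divides $k$ or $k-1$. Given $\beta$, fix an integer $q\ge2\max(\beta,1)$. By (15), $b_{m_k}\lesssim h_k^\beta$ whenever $2^{q-1}$ divides $k$. One such $k$ has $h_k\asymp n^{-1/(2\beta+1)}$, so $\mathcal R_n(K,\beta)\lesssim\psi_n(\beta)$.

It remains to bound $M_a(K)$. We have $\sum_{l\le k}q_l\le3k$, so $\log m_k\le6k^2\log Q$. The function $\max(u,1)\Lambda_a(u)$ is submultiplicative up to a constant. An infinitely divisible law integrates such a function if and only if its Lévy measure does so outside $[-1,1]$ (Sato (1999), Theorem 25.3). Since $\Lambda_a(xy)\le\Lambda_a(x)\Lambda_a(y)$, level $k$ contributes at most
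$$Ch_k\Lambda_a(m_k)\le C\exp\big(-k\log Q+ak\sqrt{6\log Q}\big)$$
to that integral. The series converges when $\log Q>6a^2$. □

### 5.7. Proof of Theorem 3.2: lower bound

We may assume $\alpha_1\alpha_2\ne0$, by splitting a component into two equal halves if necessary. Put $\tau(m)=m\max_j\phi_j(1/m)$. For $y\ge-1$, we have $e^{-y}-1+y\asymp\min(y^2,|y|)$. So, with $\xi_j=\bar U_1^{(j)}-1$,

$$\tau(m)\asymp\max_j\mathbb E\min(\xi_j^2/m,|\xi_j|)\to0 .\tag{16}$$

Splitting each variable according to whether $|\xi_j|\le m$, we get

$$\frac km\,\mathbb E|\bar U_k^{(j)}-1|\lesssim\Big(\frac km\tau(m)\Big)^{1/2}\qquad\text{for }k\le m.\tag{17}$$

**5.7.1. An inequality between two exponents.** For large $m$ and any positive integer $m'=\theta m\le m$, we claim that

$$\theta^2(1-\theta)\tau(m)^2\lesssim b_m+b_{m'}.\tag{18}$$

Assume $\theta<1$. Let $x_j=m\phi_j(1/m)$ and $G(y)=\sum_j\alpha_je^{yx_j}-1$. The divided differences of $G$ are
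$$G(1)=\sum_j\alpha_jx_j+O(\tau(m)^2),\qquad\frac{G(1)-G(\theta)/\theta}{1-\theta}=\frac12\sum_j\alpha_jx_j^2+O(\tau(m)^3).$$
If $\sum_j\alpha_jx_j=0$, then $\sum_j\alpha_jx_j^2=\alpha_1x_1^2/\alpha_2$. So the two forms have no common zero except the origin. By homogeneity and compactness, either the first divided difference has modulus at least $c\tau(m)$, or the second has modulus at least $c\tau(m)^2$. Lemma 5.2 gives $|G(1)|\lesssim b_m$ and $|G(\theta)|\lesssim b_{m'}/\theta$, and (18) follows.

**5.7.2. Good exponents are far apart.** Assume that $\mathcal R_n(K,\beta)\lesssim\psi_n(\beta)$ with $\beta=4+8\delta$, $\delta>0$. By Lemma 5.1(1), for each small $h$ there is an exponent $m(h)$ with
$$b_{m(h)}\lesssim h^\beta,\qquad w_{m(h)}\lesssim1/h .$$
Since each $b_m$ is positive, $m(h)\to\infty$ as $h\to0$. By (17) and Lemma 5.1(4), $\tau(m(h))\gtrsim h^2$.

Let $h_k=\Theta^{-k}$, where $\Theta$ is a large constant, and let $N\le k<l\le(1+\delta)N$ with $N$ large. Call $m$ the larger and $m'=\theta m$ the smaller of $m(h_k)$ and $m(h_l)$. Then

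$$\tau(m)\gtrsim h_k^{2+2\delta},\qquad\theta^2(1-\theta)\tau(m)^2\lesssim h_k^{4+8\delta}.\tag{19}$$

Suppose that $\theta\ge1/2$. Build $\bar U^{(j)}_m$ and $\bar U^{(j)}_{m'}$ from the same sequence of variables. Their difference is the centered sum of the last $m-m'$ variables divided by $m$, minus $(1-\theta)(\bar U^{(j)}_{m'}-1)$. By (17) and (19),
$$\mathbb E|\bar U_m^{(j)}-\bar U_{m'}^{(j)}|\lesssim\big((1-\theta)\tau(m)\big)^{1/2}\lesssim h_k^{1+3\delta}.$$
With $\varepsilon=h_k/\sqrt\Theta$, it follows that $\int(K_m-K_{m'})\chi_\varepsilon\to0$ as $N\to\infty$. On the other hand, Lemma 5.1(3) gives
$$\Big|\int K_{m(h_k)}\chi_\varepsilon\Big|\le C\Theta^{-1/4},\qquad\Big|\int K_{m(h_l)}\chi_\varepsilon-1\Big|\le C\Theta^{-\beta/2},$$
with $C$ independent of $\Theta$. For $\Theta$ large, this is a contradiction. Hence $\theta<1/2$, and (19) gives $\theta\lesssim\Theta^{-2\delta N}$.

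**5.7.3. Conclusion.** The exponents $m(h_k)$, $N\le k\le(1+\delta)N$, are thus pairwise separated by factors of at least $e^{cN}$. The largest one satisfies $\log m\ge cN^2$ and $\tau(m)\ge e^{-CN}$. So, for some constant $C_1$,
$$\tau(m)\ge\exp(-C_1\sqrt{\log m})\quad\text{for infinitely many }m.$$
But if $M_a(K)<+\infty$, splitting (16) at $|\xi_j|=\sqrt m$ gives
$$\tau(m)\lesssim m^{-1/2}+\exp\big(-a\sqrt{(\log m)/2}\big).$$
Therefore $M_a(K)=+\infty$ for $a>\sqrt2\,C_1$. □

### 5.8. Proof of Theorem 3.3

Use the kernel of Section 5.6 with $q_k=k$. By (15), for every $\beta$ we have $b_{m_k}\lesssim h_k^\beta$ for all $k$.

Write $\hat f_{(k)}=\hat f_{m_k}(1)$ and $\xi_k=\hat f_{(k)}-\mathbb E\hat f_{(k)}$. Bernstein's inequality and (15) give
$$\mathbb P(\xi_k^2>y)\le2\exp\big(-cnh_k\min(y,\sqrt y)\big),$$
where $c$ does not depend on $\beta$. On $\mathcal K_n$ we have $nh_k\ge\log n$. Integrating over $y\geq V(k)/6$, we get $\mathbb E(\xi_k^2-V(k)/6)_+\lesssim n^{-2}$ for $\kappa$ large.

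As $V$ is increasing,
$$\hat B(k)\le6\max_{l\in\mathcal K_n}\big(\xi_l^2-V(l)/6\big)_++Ch_k^{2\beta},$$
so that $\mathbb E\hat B(k)\lesssim h_k^{2\beta}+1/n$. For every $k\in\mathcal K_n$, the definition of $\hat k$ gives
$$(\hat f_{(\hat k)}-\hat f_{(k)})^2\le\hat B(k\wedge\hat k)+V(k\vee\hat k)\le2\big(\hat B(k)+V(k)\big).$$
The risk of $\hat f_{(\hat k)}$ is therefore $O(h_k^{2\beta}+V(k))$. We conclude by taking $h_k\asymp(\log (n)/n)^{1/(2\beta+1)}$. □

## References

Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *J. Statist. Plann. Inference* **141**, 2287-2297.

Butzer, P. L. (1953). Linear combinations of Bernstein polynomials. *Canad. J. Math.* **5**, 559-567.

Comte, F. and Genon-Catalot, V. (2012). Convolution power kernels for density estimation. *J. Statist. Plann. Inference* **142**, 1698-1715.

Doeblin, W. (1940). Sur l'ensemble de puissances d'une loi de probabilité. *Studia Math.* **9**, 71-96.

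Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II, second edition. Wiley.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608-1632.

Gomilko, A., Kosowicz, S. and Tomilov, Y. (2019). A general approach to approximation theory of operator semigroups. *J. Math. Pures Appl.* **127**, 216-267.

Igarashi, G. and Kakizawa, Y. (2020). Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval. *J. Nonparametr. Stat.* **32**, 617-647.

Koudjinan, C. E. (2026). (Super-)fast convergence rates for Chernoff approximations via centered differences and Richardson extrapolation. *Preprint* arXiv:2610.16094.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

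May, C. P. (1976). Saturation and inverse theorems for combinations of a class of exponential-type operators. *Canad. J. Math.* **28**, 1224-1250.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. *Preprint* arXiv:2602.10103.

Sato, K. (1999). *Lévy processes and infinitely divisible distributions.* Cambridge University Press.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* **72**, 420-423.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions.* Princeton University Press.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348-1360.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation.* Springer.
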